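# Precise copulas from imprecise shocks, and an uncertainty principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent shocks whose continuous distribution functions range freely over a common $p$-box, and ask whether the copula of the resulting lifetimes must be imprecise. It need not be. If the $p$-box has width less than one, every shock model copula can be reproduced with arbitrarily small imprecision, using only maxima and minima of sufficiently many shocks. The price is paid by the marginals. Suppose that the $p$-box is wide in both tails, as every Kolmogorov ball is. Then any bivariate monotone shock model whose copula is nearly precise, and is bounded away from independence and comonotonicity, has a nearly vacuous marginal $p$-box. This fails for regular $p$-boxes whose log-odds gap is bounded in one tail. For $p$-boxes whose log-odds gap is bounded below we prove two further results. If mixtures of independent laws are admitted, only the comonotone copula can be made precise. For the basic Marshall copula, the best error of a max–min model with $m$ shocks lies between constant multiples of $1/m$ and $(\log m)^2/m$.

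## 1. Introduction

Sklar's theorem [18] splits a joint distribution into marginals and a copula. Shock models explain where a copula comes from: lifetimes are dependent because they are monotone functions of shared independent shocks. The standard families are Marshall's copulas [9], the maxmin copulas [13] and their reflections [8].

When the distributions of the shocks are only known to lie in $p$-boxes, both parts of Sklar's decomposition become sets. The general theory of imprecise copulas is developed in [10, 15]. Omladič and Škulj [14] described the sets arising from bivariate shock models. Dolžan, Kokol Bukovšek, Omladič and Škulj [3] treated the three families above in every dimension, as a test case for a multivariate theory. In these models the imprecision of the shocks passes both to the marginals and to the copula. We ask whether this is forced, or whether another way of combining the same kind of shocks can keep the dependence precise.

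Throughout, the shocks have continuous distribution functions. These are chosen separately for each shock from one common $p$-box. We prove the following.

- **The imprecision of the copula can be removed** (Theorem 4). If the $p$-box has width less than one, every shock model copula is obtained from a max–min model, up to any prescribed error and simultaneously for all admissible distributions. Polynomially many shocks suffice. The model depends on the $p$-box only through a bound on its width.
- **Removing it destroys a marginal** (Theorem 10). Let the $p$-box be *wide*, meaning that its log-odds gap tends to infinity in both tails. If a bivariate model has a nearly precise copula that stays away from independence and comonotonicity, then one of its marginal $p$-boxes is nearly vacuous. This holds for all monotone links in the sense of Section 2 and any number of shocks. The tail condition cannot be weakened to a gap that is merely bounded below (Proposition 11).
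- **The notion of independence matters** (Theorem 12). The usual notions give the same factorizing $p$-box, as recalled in [3]. They differ for copulas. If the gap is bounded below and mixtures of product laws are admitted, only comonotonicity can be made precise.

We also determine, up to logarithmic factors, how many shocks a max–min model needs for the basic Marshall copula when the gap is bounded below (Theorem 13).

The first result resembles von Neumann's extraction of a fair coin from a biased one [12], and the third resembles the impossibility theorem of Santha and Vazirani [17]. The obstacle here is monotonicity. By the inequality of Moore and Shannon [11], a monotone circuit cannot reduce the log-odds uncertainty of its inputs, so fair coins are not available. Zhou, Loh and Bruck [21] study how such errors accumulate in a single output. We know of no earlier result on making the *copula* of several outputs insensitive to them.

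Several ideas are borrowed. Our construction uses random monotone formulas of the type introduced by Talagrand [19]. It makes them work for all admissible laws by a union bound, as is done for deterministic extractors [20]. Lemma 2 is a multivariate relative of the theorem of Ahlberg and Steif [1] that every law can appear in a threshold window. The second result rests on the principle of Russo [16] and Friedgut [6] that a coarse threshold requires influential variables. Lemma 8 is a variant of the continuous versions of that principle due to Dinur and Friedgut and to Keller (see [7, Section 3.3]). We combine it with a geometric rigidity property of copulas.

Section 2 fixes the setting, and Section 3 contains the construction. Section 4 proves the rigidity property. It is applied in Section 5 to the marginals and in Section 6 to mixtures. Section 7 gives the lower bound on the number of shocks.

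## 2. Imprecise shock models revisited

### 2.1. Shock models

"Increasing" means nondecreasing, and $\|\cdot\|$ is the supremum norm. We write $\Pi(u,v)=uv$ and $M(u,v)=\min\{u,v\}$.

A *link* is an increasing Borel function $\varphi:\mathbb R^m\to\mathbb R$ such that $\varphi(x)<\varphi(y)$ whenever $x_k<y_k$ for all $k$. A *shock model* is a vector $\Phi=(\varphi_1,\dots,\varphi_n)$ of links. It is a *max–min model* if its links are built from the variables by taking maxima and minima.

Given independent shocks $X_1,\dots,X_m$ with continuous distribution functions $\mathbf F=(F_1,\dots,F_m)$, the *lifetimes* are $U_i=\varphi_i(X_1,\dots,X_m)$. Write $X_k=F_k^{-1}(\xi_k)$ with $\xi$ uniform on $(0,1)^m$. A level set of $U_i$ meets every line parallel to the main diagonal of this cube at most once. So the distribution function $G_{i,\mathbf F}$ of $U_i$ is continuous, and the copula $C_{\Phi,\mathbf F}$ of the lifetimes is unique.

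Let $\mathcal S_n$ be the uniform closure of the set of all such copulas. It contains the copulas of the Marshall and maxmin models with continuous shocks. Reflected families are covered by reflecting the lifetimes afterwards.

**Lemma 1.** *If $n$-variate distribution functions $H,H'$ have continuous marginals, their copulas satisfy $\|C-C'\|\le(n+1)\|H-H'\|$.*

*Proof.* Apply Sklar's formula to both, and use that copulas are 1-Lipschitz in each variable. ∎

### 2.2. $p$-boxes

A *$p$-box* $\mathcal F$ is the set of continuous distribution functions between two increasing bounds $\underline F\le\overline F$. We assume that it is nonempty. Its *width* is $w(\mathcal F)=\sup_{F,F'\in\mathcal F}\|F-F'\|$. For a model $\Phi$ and a copula $C$ put
$$
\operatorname{err}(\Phi,C)=\sup_{\mathbf F\in\mathcal F^m}\|C_{\Phi,\mathbf F}-C\|,\qquad
w_i(\Phi)=\sup_{\mathbf F,\mathbf F'\in\mathcal F^m}\|G_{i,\mathbf F}-G_{i,\mathbf F'}\|.
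$$
A small error means that the imprecise copula of $\Phi$ is close to the precise copula $C$. A value of $w_i$ close to 1 means that, for some $t$, almost nothing is known about $P(U_i\le t)$. We then call the marginal *nearly vacuous*.

Let $\operatorname{logit}y=\log(y/(1-y))$. Call a $p$-box *regular* if its bounds are continuous distribution functions that take values in $(0,1)$ on the same open interval. On that interval its *gap* is $L=\operatorname{logit}\overline F-\operatorname{logit}\underline F$.

- A $p$-box is *thick* if it contains a regular $p$-box with $\inf L>0$.
- It is *wide* if this regular $p$-box can be chosen so that, in addition, $L\to\infty$ at both ends of the interval.

Every Kolmogorov ball $\{F:\|F-F_0\|\le\delta\}$ with $\delta>0$ and $F_0$ continuous is wide. Indeed, it contains the $p$-box whose bounds have logits $z\pm c(1+|z|)$, where $z=\operatorname{logit}F_0$ and $c$ is small. The $p$-box between two different exponential laws, used in [3], is thick but not wide.

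For a thick $p$-box, fix a regular one inside it as above, and define $F_0$ by
$$z=\operatorname{logit}F_0=\tfrac12(\operatorname{logit}\underline F+\operatorname{logit}\overline F).$$
Both logits are increasing, so $L/4=R(z)$ for a $\frac12$-Lipschitz function $R$ on $\mathbb R$. Put $r_0=\inf R>0$. Then $\mathcal F$ contains every continuous distribution function $F$ with
$$
|\operatorname{logit}F-z|\le 2R(z), \tag{1}
$$
where it is understood that $F=F_0$ wherever $F_0\in\{0,1\}$. In the wide case $R(z)\to\infty$ as $|z|\to\infty$. We will also use the elementary bound
$$
|\operatorname{logit}(y+cy(1-y))-\operatorname{logit}y|\le3|c|\qquad(|c|\le\tfrac12). \tag{2}
$$

### 2.3. Three classical tools

*The Efron–Stein inequality* [4]. For a square integrable function $f$ of independent variables $\xi_k$, we have $\operatorname{Var}f\le\sum_kE\operatorname{Var}(f\mid\xi_j,\ j\ne k)$.

*Freedman's inequality* [5]. Let martingale differences $D_i$ satisfy $|D_i|\le B$, and let their conditional variances sum to at most $\sigma^2$. Then
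$$P\Big(\Big|\sum D_i\Big|\ge\delta\Big)\le2\exp\Big(-\frac{\delta^2}{2\sigma^2+2B\delta/3}\Big).$$

*Friedgut's theorem* [6]. The total influence of a Boolean function of fair bits is the sum, over the bits, of the probability that flipping the bit changes the value. Suppose that it is at most $I$, and let $\tau>0$. Then the function agrees, outside a set of probability $\tau$, with a Boolean function of a number of bits bounded in terms of $I$ and $\tau$ only.

## 3. Precise copulas from imprecise shocks

Maxima and minima commute with increasing maps. Let $H_0$ be the joint distribution function of a max–min model with i.i.d. uniform shocks. If the shocks are instead i.i.d. with an arbitrary distribution function $G$, the joint distribution function is
$$
H_0(G(t_1),\dots,G(t_n)). \tag{3}
$$
For continuous $G$ the copula is therefore the same. We call it the *i.i.d. copula* of the model. We first show that i.i.d. copulas are dense in $\mathcal S_n$. We then turn imprecise shocks into nearly i.i.d. ones.

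### 3.1. Identically distributed shocks

**Lemma 2.** *Let $C$ be the copula of a shock model with $r$ shocks and $n$ lifetimes, and let $0<\varepsilon<\frac12$. There is a max–min model with at most $(nr/\varepsilon)^K$ shocks whose i.i.d. copula is within $\varepsilon$ of $C$. Here $K$ is an absolute constant.*

*Proof.* Write $C$ as the law of $V_i=\varphi_i(\xi)$, $i\le n$, where $\xi$ is uniform on $(0,1)^r$ and the $\varphi_i$ are increasing. Put $\delta=\varepsilon/((n+1)(2n+1))$, and let $q$ be the least power of 2 with $q\ge4n(r+1)/\delta^2$.

Divide the cube into $q^r$ equal cells. Let $V_i^-$ be the infimum of $\varphi_i$ on the open cell containing $\xi$. The cells form at most $rq^{r-1}$ chains parallel to the main diagonal. Along each chain the oscillations of $\varphi_i$ add up to at most 1, so $E(V_i-V_i^-)\le r/q$. Thus $J_i=\lfloor qV_i^-\rfloor$ satisfies
$$E|V_i-J_i/q|\le(r+1)/q,$$
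and $J_i$ is an increasing function of the $\ell=r\log_2q$ fair bits that specify the cell.

Realize these bits as $1\{Z_l>\frac12\}$, with i.i.d. uniform shocks $Z_1,\dots,Z_\ell$. For $1\le j\le q$ there is a max–min expression $\Lambda_{ij}$ in these shocks such that $J_i\ge j$ if and only if $\Lambda_{ij}>\frac12$. If the event $\{J_i\ge j\}$ is trivial, take $\Lambda_{ij}=\pm\infty$.

Put $\rho=1/(4\ell q^2)$ and take a further sample of $O(q^2/\rho^2)$ uniform shocks. By Chebyshev's inequality, suitable order statistics $O_0\le\dots\le O_q$ of this sample satisfy $|O_j-\frac12-j\rho|\le\rho$ for all $j$, outside an event of probability $1/q$. Order statistics are max–min expressions, and therefore so is
$$
U_i=\max\Big\{O_0,\ \max_{1\le j\le q}\min\{O_j,\Lambda_{ij}\}\Big\}.
$$
Outside a further event of probability $1/q$, no $Z_l$ lies in $[\frac12-\rho,\frac12+(q+1)\rho]$. Each $\Lambda_{ij}$ is then below $O_0$ or above $O_q$, so $U_i=O_{J_i}$.

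By Markov's inequality, outside an event of probability $\delta$ we have
$$\Big|\frac{U_i-1/2}{q\rho}-V_i\Big|\le2\delta\qquad\text{for all }i.$$
The joint distribution function of the rescaled lifetimes is therefore within $(2n+1)\delta$ of $C$. Apply Lemma 1. The number of shocks is $O(\ell^2q^6)$. ∎

### 3.2. Equalizing the shocks

**Proposition 3.** *Let $0<\theta\le\frac14$, and let $C$ be the i.i.d. copula of a max–min model $\Phi_0$ with $N$ shocks and $n$ lifetimes. For every $m\ge2$ there is a max–min model $\Phi$ with $m$ shocks such that*
$$
\operatorname{err}(\Phi,C)\le K_\theta\,n^3N^2\,\frac{(\log m)^2}{m}
$$
*for every $p$-box of width at most $1-4\theta$.*

*Proof.* The constant $K_\theta$ depends only on $\theta$ and may change from line to line. We may assume that $m$ is large in terms of $\theta$ and that $n,N\le m$, since otherwise the bound is trivial. Put
$$
d=\lceil6\theta^{-1}\log m\rceil,\qquad Q=\lceil\theta^{-d}\rceil,\qquad\beta=\theta(1+\theta).
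$$
Choose a family $\mathcal T$ of independent, uniformly random $d$-element sets $T_{lj}\subset\{1,\dots,m\}$, for $l\le N$ and $j\le Q$. Define
$$
Y_l=\min_{j\le Q}\ \max_{k\in T_{lj}}X_k,\qquad\Phi=\Phi_0(Y_1,\dots,Y_N).
$$
Let $H_{\mathcal T}$ be the joint distribution function of the lifetimes for a fixed family $\mathcal T$. We compute its average over $\mathcal T$. We then show that one family is close to the average for all admissible shocks at once.

*Step 1: the average.* Let $W_t$ be the number of shocks with $X_k\le t$, and put
$$
x_w=\binom wd\Big/\binom md,\qquad\psi(w)=1-(1-x_w)^Q.
$$
Conditionally on the shocks, the $Y_l$ are i.i.d. with distribution function $\psi(W_t)$. By (3), with $H_0$ belonging to $\Phi_0$,
$$
E_{\mathcal T}H_{\mathcal T}(\mathbf t)=E\,H_0(\psi(W_{t_1}),\dots,\psi(W_{t_n})). \tag{4}
$$
The function $G(t)=E\psi(W_t)$ is a continuous distribution function.

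If $w+1\ge\theta m/2$, then
$$
\psi(w+1)-\psi(w)\le Qx_w(1-x_w)^{Q-1}\frac d{w+1-d}\le\frac{4d}{\theta m}.
$$
Otherwise $\psi(w+1)\le Q(\theta/2)^d\le2^{1-d}$, and the same bound holds. Since $\operatorname{Var}W_t\le m/4$, we get $\operatorname{Var}\psi(W_t)\le4d^2/(\theta^2m)$.

Consider a simplex on which the order of the arguments of $H_0$ is fixed. There $H_0$ is the probability of an event under the $N$-th power of a law that depends affinely on the arguments. So it is a polynomial whose first derivatives are bounded by $N$ and whose second derivatives are bounded by $2N^2$. The random argument in (4) and its mean lie in one such simplex. Taylor's formula gives
$$
|E_{\mathcal T}H_{\mathcal T}(\mathbf t)-H_0(G(t_1),\dots,G(t_n))|\le\frac{4n^2N^2d^2}{\theta^2m}. \tag{5}
$$

*Step 2: one family for all laws.* The value $H_{\mathcal T}(\mathbf t)$ depends on $\mathbf F$ and $\mathbf t$ only through the totally ordered vectors $\mathbf p^i=(F_k(t_i))_{k\le m}$. It is the probability of an event determined by the indicators $1\{\xi_k\le p_k^i\}$. Denote it by $\Psi_{\mathcal T}(\mathbf p^1,\dots,\mathbf p^n)$.

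Let $\mathcal P$ consist of the vectors in $[0,1]^m$ with mean at most $\beta$ and maximum at most $1-2\theta$. Fix a totally ordered tuple in $\mathcal P$, and let $\mathbf p$ be its largest member. Deleting one set $T$ from the family decreases $\Psi_{\mathcal T}$ by an amount between 0 and
$$p^T:=\prod_{k\in T}p_k\le B:=(1-2\theta)^d.$$
By Maclaurin's inequality, $Ep^T\le\beta^d$.

Reveal the $NQ$ sets one at a time. The resulting martingale has differences bounded by $B$. Each conditional variance is at most $E(p^T)^2\le B\beta^d$. Their sum is at most
$$
\sigma^2=NQB\beta^d\le2N(1-\theta)^d\le2Nm^{-6}. \tag{6}
$$
By Freedman's inequality, $|\Psi_{\mathcal T}-E\Psi_{\mathcal T}|\le1/m$ except with probability $2e^{-m^3/5}$.

There are at most $(m^3+1)^{nm}\le e^{4m^2\log m}$ tuples with entries in $m^{-3}\mathbb Z$. So one family $\mathcal T$ satisfies this estimate for all totally ordered tuples of this kind in $\mathcal P$. Rounding down preserves the order and membership of $\mathcal P$. It changes each $\Psi_{\mathcal T}$ by at most $nm\cdot m^{-3}\le1/m$. For the chosen family, therefore,
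$$
|\Psi_{\mathcal T}-E\Psi_{\mathcal T}|\le3/m\quad\text{for all totally ordered tuples in }\mathcal P. \tag{7}
$$

*Step 3: truncation.* Let $\mathbf F\in\mathcal F^m$, and choose $t^*$ with $m^{-1}\sum_kF_k(t^*)=\beta$. For $t\le t^*$, some $F_k(t)$ is at most $\beta\le2\theta$. The bound on the width then makes all of them at most $1-2\theta$. So (5) and (7) both apply when all $t_i\le t^*$.

By Chebyshev's inequality, $W_{t^*}\ge\theta(1+\theta/2)m+d$ except with probability $K_\theta/m$. On this event
$$Qx_{W_{t^*}}\ge(1+\theta/2)^d\ge m^2.$$
Hence $G(t^*)\ge1-K_\theta/m$, and the distribution (3) gives mass at least $1-NK_\theta/m$ to $(-\infty,t^*]^n$.

By (5) and (7), $H_{\mathcal T}$ gives this set mass at least $1-\delta$, where $\delta=K_\theta n^2N^2(\log m)^2/m$. Replacing each $t_i$ by $\min\{t_i,t^*\}$ thus changes both distribution functions by at most $\delta$. They are therefore within $3\delta$ of each other everywhere. The copula of (3) is $C$, and Lemma 1 completes the proof. ∎

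Lemma 2 and Proposition 3 together give our first main result.

**Theorem 4 (Precise copulas from imprecise shocks).** *Let $w(\mathcal F)\le1-4\theta$ with $\theta>0$, and let $C$ be an $n$-variate copula.*

1. *There are shock models with $\operatorname{err}(\Phi,C)$ arbitrarily small if and only if $C\in\mathcal S_n$. They can be taken to be max–min models that depend on $\mathcal F$ only through $\theta$.*
2. *If $C$ is the copula of a model with $r$ shocks, error $\varepsilon<\frac12$ is achieved with at most $K_\theta(nr/\varepsilon)^K$ shocks, where $K$ is absolute.*
3. *If $C$ is the i.i.d. copula of a max–min model, error $O((\log m)^2/m)$ is achieved with $m$ shocks.*

The "only if" part holds by the definition of $\mathcal S_n$.

**Remark.** Some information on the shocks is necessary. Let $\mathcal F$ contain all continuous distribution functions, and let $(\varphi_1,\varphi_2)$ be a max–min model. If $\varphi_1=\varphi_2$, its copula is $M$. Otherwise the links differ at some 0–1 vector. Give the shocks disjoint supporting intervals, ordered consistently with this vector. The two lifetimes are then two different shocks, and their copula is $\Pi$. So only $\Pi$ and $M$ can be approximated by max–min models over this $p$-box.

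## 4. Ruled copulas

In this section $C$ is a bivariate copula, $\gamma$ is its measure, and $S$ is the support of $\gamma$.

A *ruling* of $C$ is a pair of $\frac12$-Lipschitz functions $a,b:[0,1]\to[0,\infty)$, vanishing at 0 and 1, such that
$$
p\mapsto C(u+pa(u),\,v+pb(v))\quad\text{is affine on }[-1,1]\text{ for all }u,v.
$$
Rulings arise when a line segment of distributions has a nearly constant copula.

**Lemma 5.** *For $\nu=1,2,\dots$ and $|p|\le2$, let $H_\nu+p\Delta_\nu$ be bivariate distribution functions with continuous marginals $G_{i,\nu}+p\Delta_{i,\nu}$, where $\Delta_{i,\nu}\ge0$. Suppose that their copulas converge to $C$ uniformly in $p$. Then*
$$\Delta_{1,\nu}=a_\nu\circ G_{1,\nu},\qquad\Delta_{2,\nu}=b_\nu\circ G_{2,\nu},$$
*and a subsequence of $(a_\nu,b_\nu)$ converges uniformly to a ruling of $C$.*

*Proof.* The marginals are increasing for $p=\pm2$. So each increment of $\Delta_{i,\nu}$ is at most half the increment of $G_{i,\nu}$ in absolute value. This gives $\frac12$-Lipschitz functions $a_\nu,b_\nu$ that vanish at 0 and 1. By Sklar's formula, $C(u+pa_\nu(u),v+pb_\nu(v))$ differs by $o(1)$ from an affine function of $p$. Apply the Arzelà–Ascoli theorem. ∎

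Given a ruling, put $T_p(u,v)=(u+pa(u),v+pb(v))$. This homeomorphism of the square maps rectangles to rectangles. For each rectangle $A$, the function $p\mapsto\gamma(T_pA)$ is affine and nonnegative on $[-1,1]$. If it vanishes at an interior point, it vanishes identically. Hence
$$
T_pS=S\qquad(|p|<1). \tag{8}
$$

**Lemma 6.** *Let $(a,b)$ be a ruling, and let $I$ and $I'$ be components of $\{a>0\}$ and $\{b>0\}$. Then $S\cap(I\times I')$ is either empty or the increasing diagonal of $I\times I'$.*

*Proof.* The rectangle $A=I\times I'$ is invariant under each $T_p$. For $z\in A$ and $|p|<1$, write $T_p^{-1}z=(u,v)$ and put $\rho_p(z)=b(v)/a(u)$. This is continuous in $(p,z)$. The copula is affine on a segment of slope $\rho_p(z)$ that has $z$ in its interior.

Suppose that $\rho_{p_1}(z)\ne\rho_{p_2}(z)$, and choose three numbers strictly between these values. For every $z'$ near $z$, each of the three equals $\rho_p(z')$ for some $p$ between $p_1$ and $p_2$. So near $z$ the copula is affine along three fixed directions, on segments whose lengths are bounded below. The first two directions make it bi-affine in the corresponding coordinates, and the third removes the bilinear term. Thus $C$ is affine near $z$, and $z\notin S$.

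It follows that $\rho_p(z)$ does not depend on $p$ when $z\in S\cap A$. For such $z$, (8) gives $T_pz\in S$ and
$$\rho_0(T_pz)=\rho_p(T_pz)=\rho_0(z).$$
Let $\ell$ be the line through $z$ with slope $\rho_0(z)$. The points of $\ell\cap A$ that belong to $S$ and have this value of $\rho_0$ form a set that is open and closed in $\ell\cap A$. So $\ell\cap A\subset S$, and $b(v)=\rho_0(z)a(u)$ along $\ell\cap A$.

At each end of this segment one of $a,b$ vanishes, and hence both do. The ends are therefore corners of $A$. ∎

Call $z\in S$ a *line point* if $S$ coincides near $z$ with a straight line of positive finite slope. Line points lie in the open square and form a relatively open subset of $S$. Absolutely continuous copulas and copulas with full support have none.

**Lemma 7.** *Suppose that for every $u\in(0,1)$ there is a ruling with $a(u)>0$.*

1. *If $S$ has no line point, then $C=\Pi$.*
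2. *If also for every $v\in(0,1)$ there is a ruling with $b(v)>0$, then $C\in\{\Pi,M\}$.*

*Proof.* (1) Fix a ruling, a component $I$ of $\{a>0\}$, and $v\in[0,1]$. If $b(v)=0$, then $C(\cdot,v)$ is affine on $I$ by the definition of a ruling. Otherwise $v$ lies in a component $I'=(v_0,v_1)$ of $\{b>0\}$. Lemma 6 gives $\gamma(I\times I')=0$, so $C(\cdot,v)-C(\cdot,v_0)$ is constant on $I$. Since $b(v_0)=0$, the function $C(\cdot,v)$ is again affine on $I$. Thus it is locally affine on $(0,1)$, and $C(u,v)=uv$.

(2) By (1) we may assume that there is a line point. Let $\Sigma$ be a maximal open segment of line points, and let $(u,v)$ be one of its ends.

Suppose that $0<u<1$. Take a ruling with $a(u)>0$, and let $I$ be the component of $\{a>0\}$ containing $u$. Choose a point of $\Sigma$ with first coordinate in $I$. At this point $b>0$, because otherwise (8) would put a horizontal segment through it inside $S$. By Lemma 6, it lies on a segment of line points that projects onto $I$. This extends $\Sigma$ beyond $(u,v)$, a contradiction.

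Hence $u\in\{0,1\}$, and likewise $v\in\{0,1\}$. So the line points are exactly the points of the open main diagonal.

Now let $(u,v)\in S\cap(0,1)^2$ be any other point, and take a ruling with $a(u)>0$. Lemma 6 forces $b(v)=0$, so $S$ contains a horizontal segment around $(u,v)$. The points of $S$ that are not line points therefore form an open and closed subset of $(0,1)\times\{v\}$. This subset must then contain the line point $(v,v)$, which is impossible. Thus $\gamma$ is carried by the diagonal, and $C=M$. ∎

## 5. The uncertainty principle

### 5.1. Influential shocks

For a decreasing Borel set $A\subset(0,1)^m$, let $\pi_k=P(A\mid\xi_j,\ j\ne k)$. This is the length of the section of $A$ in direction $k$. In the sums below, terms with $\pi_k\in\{0,1\}$ are zero.

**Lemma 8.** *Let $\widetilde R:(0,1)\to[r_0,\infty)$, with $r_0>0$, tend to infinity at both ends, and let $\tau>0$. There is a number $D=D(\widetilde R,\tau)$ with the following property. If $A$ is decreasing and*
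$$
\sum_kE\big[\pi_k(1-\pi_k)\widetilde R(\pi_k)\big]\le1,
$$
*then $1_A$ agrees, outside a set of probability $\tau$, with a $\{0,1\}$-valued function of at most $D$ coordinates.*

*Proof.* Put $e(y)=\min\{y,1-y\}$. Then $\sum_kEe(\pi_k)\le2/r_0$. Split each $\xi_k$ into its first $\ell$ binary digits and the remainder $y_k$.

Resampling $y_k$ changes $1_A$ with probability at most $2E\min\{e(\pi_k),2^{-\ell}\}$. Resampling all remainders therefore changes it with probability at most
$$
2\sup_{0<y<1}\frac{\min\{e(y),2^{-\ell}\}}{y(1-y)\widetilde R(y)}.
$$
This tends to 0 as $\ell\to\infty$. Fix $\ell$ so that it is at most $\tau/8$.

Flipping one digit of $\xi_k$ preserves the measure on each line in direction $k$. So it changes $1_A$ with probability at most $2Ee(\pi_k)$. Fixing the remainders gives a Boolean function of $\ell m$ fair bits. On average over the remainders, this function has total influence at most $4\ell/r_0$ and differs from $1_A$ with probability at most $\tau/8$. By Markov's inequality, some choice gives the bounds $8\ell/r_0$ and $\tau/2$ simultaneously. Apply Friedgut's theorem with accuracy $\tau/2$. ∎

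Let $\mathcal F$ be thick. For $|s|\le1$, define $F_{(s)}\in\mathcal F$ by $\operatorname{logit}F_{(s)}=z+sR(z)$. Given a lifetime $U$ and a number $x$, let $h(s)=P(U\le x)$ when all shocks have the law $F_{(s)}$. View $\{U\le x\}$ as a decreasing subset of the cube, using $X_k=F_{(s)}^{-1}(\xi_k)$. Then
$$
h'(s)=\sum_kE\big[\pi_k(1-\pi_k)R_s(\pi_k)\big], \tag{9}
$$
where $R_s(y)=R(z)$ for the solution $z$ of $z+sR(z)=\operatorname{logit}y$.

To see this, condition on all shocks but the $k$-th. Up to a null set, the event says that $X_k$ is below a threshold, and $\pi_k$ is the value of $F_{(s)}$ there. Its derivative in $s$ is the bounded function in (9). The laws $F_{(s)}$ are continuous in total variation, by Scheffé's lemma, so the product rule applies.

The function $\widetilde R=\min_{|s|\le1}R_s$ is at least $r_0$. If $\mathcal F$ is wide, it tends to infinity at both ends.

We also perturb single shocks. Put $\kappa=\min\{\frac14,r_0/6\}$. Give shock $k$ the distribution function
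$$
F_{(s)}+p\kappa F_{(s)}(1-F_{(s)}),\qquad|p|\le2,
$$
and leave the others at $F_{(s)}$. By (1) and (2), these laws belong to $\mathcal F$. The joint distribution function of the lifetimes is affine in $p$. In the notation of Lemma 5, its marginals increase with $p$, and
$$
a(u)=\kappa E[\pi_k(1-\pi_k)]\quad\text{for the event }\{U_1\le x\}\text{ of probability }u. \tag{10}
$$

**Proposition 9.** *Let $\mathcal F$ be wide and $0<\eta<1$. Suppose that bivariate models $\Phi_\nu$ satisfy $\operatorname{err}(\Phi_\nu,C)\to0$ and $w_1(\Phi_\nu)\le1-\eta$. Then for every $u\in(0,1)$ the copula $C$ has a ruling with $a(u)>0$.*

*Proof.* Fix $\nu$. Choose $x^*$ so that the function $h$ of the event $A^*=\{U_1\le x^*\}$ has $h(0)=\frac12$. Since $h(1)-h(-1)\le1-\eta$, the function $h$ stays in $[\eta/2,1-\eta/2]$ on one of the intervals $[-1,0]$ and $[0,1]$. Choose $s$ in that interval with $h'(s)\le1$, and give all shocks the law $F_{(s)}$.

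Let $A=\{U_1\le x\}$ have probability $u$, and put $\tau=u(1-u)\eta/4$. The events $A$ and $A^*$ are nested, so
$$\operatorname{Cov}(1_A,1_{A^*})\ge2\tau.$$
By (9) and Lemma 8, $1_{A^*}$ agrees outside probability $\tau$ with a $\{0,1\}$-valued function $g$ of a set $J$ of at most $D$ coordinates. The bound $D$ does not depend on $\nu$.

It follows that $\operatorname{Cov}(1_A,g)\ge\tau$. The Cauchy–Schwarz, Efron–Stein and Jensen inequalities now give
$$
4\tau^2\le\operatorname{Var}E(1_A\mid\xi_J)\le\sum_{k\in J}E[\pi_k(1-\pi_k)],
$$
where the $\pi_k$ refer to $A$. Perturb the shock with the largest summand. By (10), $a_\nu(u)\ge4\kappa\tau^2/D$. This bound is independent of $\nu$, so Lemma 5 gives the required ruling. ∎

We can now state the second main result.

**Theorem 10 (Uncertainty principle).** *The following statements hold for bivariate shock models with arbitrary links and any number of shocks.*

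1. *Let $\mathcal F$ be wide. For all $\delta,\eta>0$ there is $\varepsilon>0$ such that, if a copula $C$ has distance at least $\delta$ from both $\Pi$ and $M$, then*
$$
\operatorname{err}(\Phi,C)\le\varepsilon\quad\Longrightarrow\quad\max\{w_1(\Phi),w_2(\Phi)\}\ge1-\eta.
$$
2. *Let $\mathcal F$ be wide, and let $C\ne\Pi$ have no line point. If $\operatorname{err}(\Phi_\nu,C)\to0$, then both $w_1(\Phi_\nu)$ and $w_2(\Phi_\nu)$ tend to 1.*
3. *Let $\mathcal F$ be thick. If $\operatorname{err}(\Phi,C)=0$, then $C\in\{\Pi,M\}$.*

*Proof.* (1) Suppose not. The set of copulas is compact, so we obtain $C\notin\{\Pi,M\}$ and models with $\operatorname{err}(\Phi_\nu,C)\to0$ whose two marginal widths are at most $1-\eta$. Apply Proposition 9 to each lifetime. This contradicts Lemma 7(2).

(2) Otherwise one of the widths stays away from 1 along a subsequence. Proposition 9 and Lemma 7(1), with the coordinates exchanged if necessary, then give $C=\Pi$.

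(3) Take $s=0$. By the Efron–Stein inequality, some shock has $E[\pi_k(1-\pi_k)]\ge u(1-u)/m$ for the event $\{U_1\le x\}$ of probability $u$. By (10) and Lemma 5, there is a ruling with $a(u)>0$. The same holds for the second lifetime, and Lemma 7(2) applies. ∎

**Remark.** The two exceptions are real. The models $(X_1,X_2)$ and $(X_1,X_1)$ have the precise copulas $\Pi$ and $M$, and both of their marginal $p$-boxes equal $\mathcal F$. For more than two lifetimes, Theorem 10 applies to every pair.

### 5.2. The tail condition is sharp

**Proposition 11.** *Let $\mathcal F$ be regular, with a gap that is bounded near one end. Let $C$ be the i.i.d. copula of a max–min model. Then there are max–min models $\Phi_m$ with $\operatorname{err}(\Phi_m,C)\to0$ and $\limsup_mw_i(\Phi_m)<1$ for every $i$.*

*Proof.* Changing the signs of the shocks and exchanging maxima with minima, we may assume that the end is the left one. Then there is $\lambda$ such that $\overline F\le\lambda\underline F$ wherever $\underline F$ is small. Repeat the construction of Proposition 3 with
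$$
d=2,\qquad\theta=m^{-2/3},\qquad Q=\lceil\theta^{-2}\rceil,\qquad\beta=\theta\log m.
$$
Put $\bar p(t)=m^{-1}\sum_kF_k(t)$. If $\bar p(t)\le\beta$, then every $F_k(t)$ is at most $\lambda\beta$.

In Step 2, let $\mathcal P$ consist of the vectors with mean at most $\beta$ and maximum at most $\lambda\beta$. Then $B=(\lambda\beta)^2$ and
$$\sigma^2=NQB\beta^2=O(m^{-4/3}\log^4m).$$
For the deviation $m^{-1/10}$, the exponent in Freedman's inequality is at least a constant times $m^{17/15}/\log^4m$. The logarithm of the number of rounded tuples is $O(m\log m)$. So (7) holds with $o(1)$ on the right.

In Step 1 we now have $\psi(w)=1-\exp(-(w/\theta m)^2)+o(1)$ uniformly in $w$. Also, $\operatorname{Var}(W_t/\theta m)\le m^{-1/3}\log m$ when $\bar p(t)\le\beta$. Hence $\psi(W_t)-G(t)\to0$ in $L^1$, and
$$
G(t)=1-\exp\big(-(\bar p(t)/\theta)^2\big)+o(1).
$$
Both statements are uniform in $t$ and $\mathbf F$, since all these quantities tend to 1 when $\bar p(t)\ge\beta$. The function $H_0$ is Lipschitz. So (4) and the truncation in Step 3 show that $H_{\mathcal T}$ is uniformly within $o(1)$ of (3). Lemma 1 gives $\operatorname{err}(\Phi_m,C)\to0$.

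Let $h_i$ be the $i$-th marginal of $H_0$, which is an increasing homeomorphism of $[0,1]$. With $y=\underline F(t)/\theta$, we have $y\le\bar p(t)/\theta\le\lambda y$ whenever $\underline F(t)$ is small. Therefore
$$
\limsup_mw_i(\Phi_m)\le\sup_{y>0}\big[h_i(1-e^{-\lambda^2y^2})-h_i(1-e^{-y^2})\big]<1.\qquad∎
$$

Consider regular $p$-boxes whose gap is positive and has a limit, finite or infinite, at each end. For these we obtain a complete answer: the conclusion of Theorem 10(1) holds if and only if both limits are infinite.

**Example.** The Marshall model $(\max\{X_1,X_3\},\max\{X_2,X_3\})$ has the i.i.d. copula
$$
C^*(u,v)=\min\{u\sqrt v,\,v\sqrt u\},
$$
which has full support. If $\mathcal F$ is a Kolmogorov ball of positive radius less than $\frac12$, then $C^*$ can be made as precise as we wish. Every way of doing so makes both marginals nearly vacuous. If $\mathcal F$ lies between two exponential laws, then $C^*$ can be made as precise as we wish while both marginal widths stay away from 1.

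## 6. Strong independence

So far, as in the construction of the copulas in [3, 14], the admissible laws of the shocks have been product laws. *Strong independence* also admits their mixtures [2]. This does not change the bounds of the joint distribution function, but it does change the set of copulas. Let $\operatorname{err}^*$ be the error when the supremum is taken over finite mixtures of product laws with factors in $\mathcal F$.

**Theorem 12.** *Let $\mathcal F$ be thick. If shock models $\Phi_\nu$ satisfy $\operatorname{err}^*(\Phi_\nu,C)\to0$, then $C(\mathbf u)=\min_iu_i$.*

*Proof.* It suffices to treat two lifetimes. Let $H_\nu^\pm$ be their joint distribution functions when all shocks have the law $F_{(\pm1)}$. Put
$$H_\nu=\tfrac12(H_\nu^++H_\nu^-),\qquad\Delta_\nu=\tfrac14(H_\nu^+-H_\nu^-).$$
For $|p|\le2$, the distribution $H_\nu+p\Delta_\nu$ comes from an admissible mixture.

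By (9) and the Efron–Stein inequality, $h'\ge r_0h(1-h)$. So corresponding marginals of $H_\nu^+$ and $H_\nu^-$ differ by at least $2r_0$ in logit. Consequently, for each $u\in(0,1)$, the numbers $a_\nu(u)$ and $b_\nu(u)$ of Lemma 5 have a positive lower bound independent of $\nu$.

The limiting ruling has $a,b>0$ on all of $(0,1)$. By Lemma 6, $\gamma$ is carried by the main diagonal. ∎

The same conclusion holds for any notion of independence that admits these mixtures.

## 7. The number of shocks

**Theorem 13.** *Let $\mathcal F$ be thick. Suppose that, on some nonempty open set, a bivariate copula $C$ is twice continuously differentiable with $\partial_u^2C\ne0$. Then there is $c>0$ such that every max–min model with $m$ shocks has $\operatorname{err}(\Phi,C)\ge c/m$.*

*In particular, if also $w(\mathcal F)<1$, the smallest error for $C^*$ among max–min models with $m\ge2$ shocks lies between $c/m$ and $K(\log m)^2/m$.*

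*Proof.* Measure time by $F_0$. By (1), any continuous distribution functions $F_k$ on $[0,1]$ with $|\operatorname{logit}F_k(t)-\operatorname{logit}t|\le r_0$ are then admissible.

The probability $P(U_i\le t)$ is a multi-affine increasing function $f_i$ of the vector $(F_k(t))_k$. Write $h_i(s)=f_i(s,\dots,s)$. The Efron–Stein inequality gives the Moore–Shannon bound $s(1-s)h_i'\ge h_i(1-h_i)$.

Choose a rectangle $[u_0-3\ell,u_0+3\ell]\times[v_1,v_2]$ in the open square on which $|\partial_u^2C|\ge c_0>0$. Let $h_1(s_0)=u_0$. Then $h_2(s_0)\le v_2$ or $h_2(s_0)\ge v_1$. Reversing time exchanges these two cases and replaces $C$ by its survival copula, so assume the first. Choose $s'\ge s_0$ with $h_2(s')=v_2$.

Put $\kappa=\min\{\frac12,r_0/3,\ell/2\}$ and $J=h_1^{-1}([u_0-2\ell,u_0-\ell])$. For $s\in J$ let
$$
y=\kappa s(1-s),\qquad x=\min\{s_0-s,\,y\}.
$$
We claim that $xy\,h_1'(s)^2\ge c_1$ for some $s\in J$, where $c_1>0$ does not depend on the model.

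If $x=y$ at some point of $J$, this follows from the Moore–Shannon bound. Otherwise let $s_1=\min J$ and $y_1=\kappa s_1(1-s_1)$. Then $s_0-s_1<y_1$, and on $J$ we have $x=s_0-s$ and $y\ge y_1/2$. So $\int_J(xy)^{-1/2}\,ds\le2\sqrt2$. Since $\int_Jh_1'\,ds=\ell$, the claim follows.

Fix such an $s$, and put $u=h_1(s)$. For any $\mathbf p\in[s-y,s+x]^m$ there are admissible shocks with $F_k(s)=p_k$ and $F_k(s')=s'$. To obtain them, interpolate linearly in logits and use (2) and $p_k\le s'$. The probability $\Psi(\mathbf p)=P(U_1\le s,U_2\le s')$ is multi-affine in $\mathbf p$, and
$$
|\Psi(\mathbf p)-C(f_1(\mathbf p),v_2)|\le\varepsilon:=\operatorname{err}(\Phi,C). \tag{11}
$$

Let $P_1,\dots,P_m$ be independent, with values in $\{s-y,s+x\}$ and mean $s$. Each has variance $xy$. Keeping only the linear terms of $f_1$ gives
$$
\operatorname{Var}f_1(\mathbf P)\ge xy\sum_k\big(\partial_kf_1(s,\dots,s)\big)^2\ge\frac{xy\,h_1'(s)^2}{m}\ge\frac{c_1}{m}.
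$$

Starting from $(s,\dots,s)$, replace the coordinates by $P_1,P_2,\dots$ in turn. Both $f_1$ and $\Psi$ then evolve as martingales, and the steps of $f_1$ are at most $\kappa$. Stop when $|f_1-u|>\ell/2$, or at the end, and let $Z$ be the stopped value of $f_1$. Then $|Z-u|\le\ell$, and
$$
\operatorname{Var}f_1(\mathbf P)\le\operatorname{Var}Z+P(|Z-u|>\ell/2)\le(1+4\ell^{-2})\operatorname{Var}Z.
$$
On $[u-\ell,u+\ell]$ the second derivative of $C(\cdot,v_2)$ has constant sign and absolute value at least $c_0$. Optional stopping and (11) give
$$
2\varepsilon\ge|EC(Z,v_2)-C(u,v_2)|\ge\tfrac12c_0\operatorname{Var}Z.
$$
Hence $\varepsilon\ge c/m$. The copula $C^*$ satisfies the hypothesis on $\{u>v\}$, and the upper bound is Theorem 4(3). ∎

## 8. Conclusion

The two parts of Sklar's decomposition respond differently to imprecise shocks. For any $p$-box of width less than one, maxima and minima can remove almost all the imprecision from the copula. For wide $p$-boxes, doing so makes a marginal nearly vacuous, unless the copula is close to $\Pi$ or $M$. For thick $p$-boxes under strong independence, it is possible only for the comonotone copula. A theory of multivariate imprecise copulas, such as the one called for in [3], therefore has to specify whether its sets of distributions are closed under mixtures.

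The following questions remain open.

1. Our models are chosen at random. Can they be given explicitly, with the same error?
2. What is the correct power of the logarithm in Theorem 13?
3. Theorem 10 is proved by compactness. How fast must the marginal width tend to 1 as the error tends to 0?
4. For wide $p$-boxes, which copulas with line points allow one of the two marginal widths to stay away from 1?

## References

[1] D. Ahlberg, J. E. Steif, *Scaling limits for the threshold window: when does a monotone Boolean function flip its outcome?*, Ann. Inst. Henri Poincaré Probab. Stat. **53** (2017), 2135–2161.

[2] I. Couso, S. Moral, P. Walley, *A survey of concepts of independence for imprecise probabilities*, Risk, Decision and Policy **5** (2000), 165–181.

[3] D. Dolžan, D. Kokol Bukovšek, M. Omladič, D. Škulj, *Some multivariate imprecise shock model copulas*, arXiv:2008.07869.

[4] B. Efron, C. Stein, *The jackknife estimate of variance*, Ann. Statist. **9** (1981), 586–596.

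[5] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. **3** (1975), 100–118.

[6] E. Friedgut, *Boolean functions with low average sensitivity depend on few coordinates*, Combinatorica **18** (1998), 27–35.

[7] N. Keller, *On the influences of variables on Boolean functions in product spaces*, Combin. Probab. Comput. **20** (2011), 83–102; arXiv:0905.4216.

[8] T. Košir, M. Omladič, *Reflected maxmin copulas and modeling quadrant subindependence*, Fuzzy Sets and Systems **378** (2020), 125–143.

[9] A. W. Marshall, *Copulas, marginals, and joint distributions*, IMS Lecture Notes Monogr. Ser. **28** (1996), 213–222.

[10] I. Montes, E. Miranda, R. Pelessoni, P. Vicig, *Sklar's theorem in an imprecise setting*, Fuzzy Sets and Systems **278** (2015), 48–66.

[11] E. F. Moore, C. E. Shannon, *Reliable circuits using less reliable relays*, J. Franklin Inst. **262** (1956), 191–208, 281–297.

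[12] J. von Neumann, *Various techniques used in connection with random digits*, Nat. Bur. Standards Appl. Math. Ser. **12** (1951), 36–38.

[13] M. Omladič, N. Ružić, *Shock models with recovery option via the maxmin copulas*, Fuzzy Sets and Systems **284** (2016), 113–128.

[14] M. Omladič, D. Škulj, *Constructing copulas from shock models with imprecise distributions*, Internat. J. Approx. Reason. **118** (2020), 27–46.

[15] M. Omladič, N. Stopar, *Multivariate imprecise Sklar type theorems*, Fuzzy Sets and Systems **428** (2022), 80–101.

[16] L. Russo, *An approximate zero-one law*, Z. Wahrsch. Verw. Gebiete **61** (1982), 129–139.

[17] M. Santha, U. V. Vazirani, *Generating quasi-random sequences from semi-random sources*, J. Comput. System Sci. **33** (1986), 75–87.

[18] A. Sklar, *Fonctions de répartition à n dimensions et leurs marges*, Publ. Inst. Statist. Univ. Paris **8** (1959), 229–231.

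[19] M. Talagrand, *How much are increasing sets positively correlated?*, Combinatorica **16** (1996), 243–258.

[20] L. Trevisan, S. Vadhan, *Extracting randomness from samplable distributions*, Proc. 41st FOCS (2000), 32–42.

[21] H. Zhou, P.-L. Loh, J. Bruck, *The synthesis and analysis of stochastic switching circuits*, arXiv:1209.0715.
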